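# How Much Compensation Is Enough? A Sharp Threshold for Transfers in Matching Markets with Bandit Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a market has several stable matchings, a platform cannot give low optimal regret to all the agents who learn in it. Cen and Shah removed this obstacle with the balanced transfer, under which partners equalize their payoffs. We ask how much of that payment is needed. Suppose that partners exchange a fraction $\theta\le 1/2$ of the difference between their values. In the worst case, only $\theta=1/2$ works. We show that in a random market with $n$ agents per side there is a sharp threshold at $\theta=1/\ln n$: the probability that an agent has a unique stable partner, and hence logarithmic optimal regret, is $\min\{1,\theta\ln n\}+o(1)$. We also find the limiting payoffs on both sides of the threshold. At the threshold the proposing side loses its advantage, and social welfare is higher than under the balanced transfer.

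## 1 INTRODUCTION

An intern and an employer rarely benefit equally from working together. The one who benefits more may compensate the other, but the compensation need not close the gap. In this work, we study what partial compensation does for agents who are still learning their preferences.

**Learning and multiplicity.** Liu et al. (2020) model such agents as bandit learners in a centralized two-sided market. Repeated use of the Gale-Shapley (GS) algorithm leads them to stable matchings. However, the two sides disagree about which stable matching is best, so some agents can incur linear *optimal* regret. Cen and Shah (2022) show that transfers resolve the disagreement. Their *balanced transfer* gives both partners the same payoff, which makes the stable matching unique and the regret of every agent logarithmic.

**Our focus.** The balanced transfer is a large intervention, since it makes each agent weigh a partner's value as heavily as their own. We scale it down, letting the partner with the higher value pay a fraction $\theta$ of the difference. The rules $\theta=0$ and $\theta=1/2$ are the two settings above. *How large must $\theta$ be before the conflict between the two sides disappears?*

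A two-by-two example shows that no $\theta<1/2$ works in every market (Section 5.1). We therefore consider the classical random market, in which almost every agent has several stable partners when $\theta=0$.

**Contributions.** We answer the question for all $\theta\in[0,1/2]$ at once.

- The probability of having a unique stable partner is $\min\{1,\theta\ln n\}+o(1)$ (Theorem 2). Thus $\theta=1/\ln n$ gives low optimal regret to almost everyone. With any smaller multiple of $1/\ln n$, a positive fraction of agents incurs linear regret in expectation (Proposition 1).
- If $\theta\ln n\to c<1$, the receiving side falls short of perfect payoffs by $1/c$ times as much as the proposing side. If $\theta\to0$ and $c\ge1$, the sides do equally well (Theorem 3).
- At the threshold, welfare is $2n-(2+o(1))\sqrt n$. Under the balanced transfer it is only $2n-(\pi/\sqrt2+o(1))\sqrt n$, where $\pi/\sqrt2\approx2.22$.

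## 2 RELATED WORK

**Matching with bandit learners.** We use the protocol of Liu et al. (2020) and the transfers of Cen and Shah (2022). Kong and Li (2023) obtain low optimal regret for one side of the market. Jagadeesan et al. (2021) learn equilibria when transfers can be chosen freely. These works do not study how large the transfers must be.

**Random markets.** Without transfers, proposers obtain partners of average rank about $\ln n$, and receivers about $n/\ln n$ (Wilson, 1972; Knuth, 1976; Pittel, 1989). Only about $\ln^2 n$ pairs are expected to be common to all stable matchings (Pittel et al., 2007). Most agents do have a unique stable partner if lists are short (Immorlica and Mahdian, 2005) or the sides are unequal (Ashlagi et al., 2017). Our market has complete lists and equal sides.

The closest threshold result concerns truncated lists. Kanoria et al. (2021) show that the effect of competition changes around length $\ln^2 n$. Potukuchi and Singh (2024) prove that this length is the sharp threshold for everyone to be matched. We borrow their view of GS as a race between the last receiver to get a proposal and the first proposer to run out of options. In our market everyone is matched at every $\theta$, and the transition is in the multiplicity of stable partners.

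**Correlated preferences.** Correlation among agents on the *same* side can limit the differences between stable matchings (Lee, 2016; Gimbert et al., 2021; Wang, 2026). A partial transfer instead correlates the two payoffs *within* a pair. Boudreau and Knoblauch (2008) study this kind of correlation by simulation, and Anshelevich et al. (2012) bound worst-case welfare under related forms of altruism and reward sharing. We know of no earlier threshold theorem for it.

**Techniques.** Lemma B.1 is a first-moment argument in the tradition of Knuth and Pittel. Limit laws for stable matchings in other models are due to Menzel (2015), Pęski (2017) and Ashlagi et al. (2023). Lemma C.1 adapts Wilson's coupon-collector argument. Studying one agent through a modified market follows Immorlica and Mahdian (2005) and Cai and Thomas (2022).

## 3 PROBLEM STATEMENT

### 3.1 Setup

There are $n$ users and $n$ providers. Agent $a$ has an unknown value $\mu(a,a')\in[0,1]$ for each agent $a'$ on the other side, and prefers any partner to none. In a *random market*, these $2n^2$ values are independent and uniform.

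**Partial transfers.** Fix $\theta\in[0,1/2]$. There are no costs. Given preferences $\psi$, agent $a$ receives the transfer $\theta(\psi(a',a)-\psi(a,a'))$ from a partner $a'$. The resulting payoff is
$$V(a,a';\psi)=(1-\theta)\,\psi(a,a')+\theta\,\psi(a',a).$$
A matching is *stable under $\psi$* if no user and provider both have a higher payoff with each other than with their partners. "Stable" alone means stable under $\mu$. We write $M^U$ and $M^P$ for the stable matchings that GS returns when users and providers, respectively, propose.

**Bandit learners.** Matched agents observe $\sigma^2$-sub-Gaussian rewards, i.i.d. over time, whose means are their values. Every pair starts with one sample in each direction. At time $t$, agents report
$$\nu_t(a,a')=\hat\mu_t(a,a')+\sqrt{2\sigma^2\alpha\ln t\,/\,T_{t-1}(a,a')},$$
where $\hat\mu_t$ is the empirical mean, $T_{t-1}$ is the number of samples, and $\alpha>2$.

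### 3.2 Desiderata

**(a) Stability.** At each time $t$, the platform chooses a perfect matching $M_t$ that is stable under $\nu_t$.

**(b) Low regret.** Let $a^*$ be the best stable partner of $a$. The optimal regret of $a$ is
$$\bar R(a)=\sum_{t=1}^T\mathbb E\big[V(a,a^*;\mu)-V(a,M_t(a);\mu)\big].$$
Transfers are valued at the true preferences, as in Cen and Shah's analysis of the balanced transfer. We call a pair *fixed* if it belongs to every stable matching, and we call its members *anchored*.

**(c) Fairness and (d) social welfare.** The users' *shortfall* is $L_U(M)=\sum_u(1-V(u,M(u);\mu))$, and $L_P(M)$ is defined likewise for providers. We compare the two sides through these numbers. Social welfare is $2n-L_U-L_P$.

## 4 MAIN RESULTS

All proofs are in the Appendix. We first reduce regret to a count of fixed pairs, using the standard analysis of upper confidence bounds.

**Proposition 1.** *Fix a market with $A$ fixed pairs and $S$ stable matchings, in which any two payoffs of an agent differ by at least $\Delta>0$. Let*
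$$B_T=n^2\Big(\frac{8\sigma^2\alpha\ln T}{\Delta^2}+\frac{4(\alpha-1)}{\alpha-2}\Big).$$
*Under any stable platform, every anchored agent has $\bar R(a)\le B_T$. Moreover, for every $T$, at least $n-A$ agents have $\bar R(a)\ge\Delta(T-B_T)/S-B_T$.*

Our main result determines how many agents are anchored.

**Theorem 2.** *In the random market, for any given agent $a$,*
$$\lim_{n\to\infty}\ \sup_{\theta\in[0,1/2]}\Big|\,\mathbb P(a\text{ is anchored})-\min\{1,\theta\ln n\}\Big|=0 .$$

If $\liminf\theta\ln n\ge1$, then with high probability all but $o(n)$ agents have logarithmic optimal regret, whichever stable matchings the platform picks. If $\theta\ln n\to c<1$, then no stable platform can bring the expected fraction of agents with linear regret below $(1-c)/2-o(1)$.

The next result describes the payoffs.

**Theorem 3.** *Suppose that $\theta\to0$ and $\theta\ln n\to c\in(0,\infty]$, and let $\lambda_c=\min\{1,\sqrt c\}$. Over the pairs $(u,p)$ of $M^U$, the empirical law of*
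$$\sqrt n\,\big(1-V(u,p;\mu),\ 1-V(p,u;\mu)\big)$$
*converges in probability to that of two independent exponential variables with means $\lambda_c$ and $1/\lambda_c$. Moreover, in probability,*
$$L_U(M^U)/\sqrt n\to\lambda_c,\qquad L_P(M^U)/\sqrt n\to1/\lambda_c .$$
*If $c\ge1$, these limits hold for all stable matchings simultaneously. For comparison, if $\theta=1/2$ then $(L_U+L_P)/\sqrt n\to\pi/\sqrt2$.*

## 5 EXAMPLE SETTINGS

### 5.1 A worst-case market

Let $n=2$. Set $\mu(u_i,p_i)=1$ and $\mu(p_j,u_i)=1$ for $j\ne i$, and set all other values to $0$. For every $\theta<1/2$, both users prefer one perfect matching and both providers prefer the other. Both matchings are stable, so nobody is anchored.

### 5.2 Half of the threshold

Let $\theta=1/(2\ln n)$. An agent is anchored with probability about one half. When users propose, the providers' shortfall is twice the users', and the total is about $(3/\sqrt2)\sqrt n\approx2.12\sqrt n$. This is already smaller than under the balanced transfer.

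### 5.3 The threshold

Let $\theta=1/\ln n$. Almost everyone is anchored, and each side's shortfall is about $\sqrt n$. A pair exchanges at most $\theta$ times its joint shortfall, so all transfers in a stable matching total at most $(2+o(1))\sqrt n/\ln n$.

## 6 DISCUSSION

**Summary.** Exact balance is needed in the worst case. In a random market, a vanishing fraction of the balanced transfer gives almost every agent the same logarithmic guarantee and yields higher welfare.

**Proof intuition.** Measure losses in units of $1/\sqrt n$. For small $\theta$, every stable matching has nearly exponential losses, with mean $\lambda$ for users and $1/\lambda$ for providers. This bulk description does not determine $\lambda$. Rare agents do.

The transfer forces partners' losses to lie within a factor $1/\theta$ of each other. Hence an agent who misses the bulk of the market suffers a very large loss, and must be paired with another such agent. A provider misses the bulk with probability about $e^{-\lambda^2/\theta}$, and a user with probability about $e^{-1/(\lambda^2\theta)}$. The two counts must agree. Therefore either $\lambda=1$, or both probabilities are at most about $1/n$. For $c<1$, the second case confines $\lambda$ to $[\sqrt c,1/\sqrt c]$, and GS stops at the proposers' end. A pair is fixed when it beats the best alternatives of both members, which gives $\sqrt c\cdot\sqrt c=c$ fixed pairs per user.

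**Limitations.** The regret guarantee covers all but $o(n)$ agents, so it does not give the exact fairness of Cen and Shah. Its constant depends on $n$ and $\Delta$. Below the threshold, we determine the number of anchored agents only in expectation.

**Future work.** The proof uses the density of values near their maximum, and we expect other upper tails to move the threshold. It would also be interesting to find the width of the critical window and the number of unanchored agents above it.

---

# APPENDIX

## A TECHNICAL DETAILS

We write "w.h.p." for probability tending to one, and $o_P(1)$ for a quantity tending to zero in probability.

**Losses.** Let $X_{up}=\sqrt n(1-V(u,p;\mu))$ and $Y_{up}=\sqrt n(1-V(p,u;\mu))$. An unmatched agent has loss $\infty$. The vectors $(X_{up},Y_{up})$ are i.i.d. copies of
$$(X,Y)=\big((1-\theta)\xi+\theta\zeta,\ \theta\xi+(1-\theta)\zeta\big),\qquad(\xi,\zeta)\text{ uniform on }[0,\sqrt n]^2 .$$
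Let $\rho_n$ be $n$ times their law, that is, the image of Lebesgue measure on this square. Let $F(s,t)=\rho_n([0,s]\times[0,t])$. Then:

- **(F1)** $\theta X\le Y$ and $\theta Y\le X$.
- **(F2)** For $\theta>0$, each marginal of $\rho_n$ has density at most $x/(\theta(1-\theta))$, with equality for $x\le\theta\sqrt n$. For $\theta<1/2$, the joint density is at most $1/(1-2\theta)$.
- **(F3)** $F(2s,t)\le F(2s,2t)\le4F(s,t)$.
- **(F4)** $F(s,t)\ge\frac14\min\{s,t/\theta,\sqrt n\}\min\{t,s/\theta,\sqrt n\}$.

For (F3), halve $(\xi,\zeta)$. For (F4), restrict $\xi$ and $\zeta$ to at most half of the first and second minimum, respectively.

**Classical facts.** We use the following for strict preferences, also when some agents or pairs are deleted (Roth and Sotomayor, 1990). GS does not depend on the order of proposals. Among stable matchings, $M^U$ is best for every user and worst for every provider, and $M^P$ is the reverse. All stable matchings leave the same agents unmatched. Adding a user weakly hurts the other users and weakly helps the providers in $M^U$.

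In a market $\mathcal G$, let $x_u(\mathcal G)$ and $y_p(\mathcal G)$ be the best stable losses of $u$ and $p$. Let $\bar x_u(\mathcal G)$ and $\bar y_p(\mathcal G)$ be the worst. Thus $M^U$ gives the losses $x_u$ and $\bar y_p$.

**Lemma A.1.** *Let $e=(u,p)$.*

*(a) The pair $e$ is fixed if and only if $X_e<x_u(\mathcal G-e)$ and $Y_e<y_p(\mathcal G-e)$.*

*(b) If $e$ belongs to a stable matching, then $Y_e<y_p(\mathcal G-u)$.*

*Proof.* (a) If both inequalities hold, $e$ blocks every stable matching of $\mathcal G-e$. So every stable matching of $\mathcal G$ contains $e$. If the first fails, $u$ never proposes to $p$, so $e\notin M^U$. The second is symmetric.

(b) Delete all other pairs at $u$. The matching containing $e$ remains stable. If the inequality failed, $M^P(\mathcal G-u)$ would also be stable in this market. It leaves $u$ unmatched, a contradiction. ∎

## B PRELIMINARY RESULTS

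Call a matching $M$ *admissible* if it has $m\ge n-\sqrt n$ pairs and no two matched agents block it. This includes the stable matchings of every submarket that omits at most $\sqrt n$ agents. Let $\pi_M$ be the empirical law of $(X_e,Y_e)$ over $e\in M$. Let $G_M(s)=\pi_M(X>s)$ and $H_M(t)=\pi_M(Y>t)$.

**Lemma B.1.** *There is a sequence $\varepsilon_n\to0$ for which the following holds w.h.p., with a failure probability that is uniform in $\theta$. Every admissible $M$ has nonnegative nonincreasing functions $\tilde G,\tilde H$ within $\varepsilon_n$ of $G_M,H_M$ such that*
$$\Big|\pi_M([0,s]\times[0,t])-\int_{[0,s]\times[0,t]}\tilde G(x)\tilde H(y)\,d\rho_n\Big|\le\varepsilon_n\quad\text{for all }s,t.\tag{1}$$

*Proof.* Fix an integer $J\ge2$. Divide $[0,\sqrt n]$ into $n^5$ intervals of equal probability under the common law of $X$ and $Y$. With probability at least $1-1/n$, no interval contains two of the $X_e$ or two of the $Y_e$. Then each admissible $M$ has grid points $0=s_0<\dots<s_J=\sqrt n$ such that exactly $\lfloor im/J\rfloor$ matched users have loss at most $s_i$. Choose $t_0,\dots,t_J$ likewise for providers.

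Let $\pi_{ij}$ and $\rho_{ij}$ be the masses of the cell $(s_{i-1},s_i]\times(t_{j-1},t_j]$ under $\pi_M$ and $\rho_n$. Call the cell *inner* if $i,j<J$. Put
$$g_i=1-i/J,\qquad w_{ij}=g_ig_j\rho_{ij},\qquad Z=\sum w_{ij}.$$
The *type* of $M$ consists of its set of matched agents, its grid points and the numbers $\pi_{ij}$. There are $e^{o(n)}$ types.

Fix a type. A matching of this type assigns $m\pi_{ij}$ users and $m\pi_{ij}$ providers to each cell and gives a bijection between them in each inner cell. Two conditions then hold:

1. Each pair of these bijections has its losses in its cell.
2. Every other pair of a user in row $i$ and a provider in column $j$ has its losses outside $[0,s_{i-1}]\times[0,t_{j-1}]$.

The sum of $F(s_{i-1},t_{j-1})$ over all $m^2$ pairs is at least $m^2Z$. Each of the at most $m$ pairs in condition 1 contributes at most $J^2Z$. Hence condition 2 has probability at most $e^{-m\tau Z}$, where $\tau=(m-J^2)/n\to1$. By independence, the type occurs with probability at most
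$$\Big(\frac{m!}{\prod_{ij}(m\pi_{ij})!}\Big)^2\ \prod_{\rm inner}(m\pi_{ij})!\,\Big(\frac{\rho_{ij}}n\Big)^{m\pi_{ij}}\ e^{-m\tau Z}.$$

The $2J-1$ outer cells have total mass at most $2/J+o(1)$. By Stirling's formula, the logarithm of the bound, divided by $m$, is at most
$$\sum_{\rm inner}\pi_{ij}\Big(\ln\frac{\rho_{ij}}{\pi_{ij}}-1\Big)-\tau Z+O\Big(\frac{\ln J}J\Big)+o(1).$$
Rows and columns have mass $1/J+o(1)$, and $\frac1J\sum_{i<J}\ln(1/g_i)=\frac1J\ln(J^J/J!)\le1$. Therefore $\sum_{\rm inner}\pi_{ij}\ln(1/(g_ig_j))\le2+o(1)$. So the last display is at most $-D+O(\ln J/J)+o(1)$, where
$$D=\sum_{\rm inner}\Big(\pi_{ij}\ln\frac{\pi_{ij}}{\tau w_{ij}}-\pi_{ij}+\tau w_{ij}\Big)\ \ge\ \sum_{\rm inner}\big(\sqrt{\pi_{ij}}-\sqrt{\tau w_{ij}}\big)^2 .$$

A union bound shows that w.h.p. every type that occurs has $D=O(\ln J/J)$. By Cauchy-Schwarz, $\sum_{ij}|\pi_{ij}-w_{ij}|=O(\sqrt{\ln J/J})$. Set $\tilde G=g_i$ on $(s_{i-1},s_i]$, with $\tilde G(0)=g_1$ and $\tilde G=0$ beyond $s_J$. Define $\tilde H$ likewise. A rectangle in (1) cuts only one row and one column of cells, so (1) holds with error $O(\sqrt{\ln J/J})$. Finally, let $J$ grow sufficiently slowly. ∎

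Call a market *regular* if the conclusion of Lemma B.1 holds. For $0<\lambda<\infty$, let $\pi_\lambda$ be the law of independent exponential variables with means $\lambda$ and $1/\lambda$. Let $\pi_0$ and $\pi_\infty$ be the point masses at $(0,\infty)$ and $(\infty,0)$.

**Lemma B.2.** *Let $\theta\to\theta_0$. Suppose that $\pi$ is a weak limit on $[0,\infty]^2$ of the laws $\pi_M$ of admissible matchings in regular markets, and let $G,H$ be its marginal survival functions. Then*
$$d\pi=G(x)H(y)\,d\rho\quad\text{on }[0,\infty)^2,\tag{2}$$
*where $\rho$ is the image of Lebesgue measure on the whole quadrant under the map with parameter $\theta_0$. If $\theta_0=0$, then $\pi=\pi_\lambda$ for some $\lambda\in[0,\infty]$.*

*Proof.* Write the integral in (1) in the coordinates $(\xi,\zeta)$. Its domain is bounded because $\xi+\zeta=X+Y$. The monotone functions $\tilde G,\tilde H$ converge to $G,H$ at continuity points, so dominated convergence gives (2).

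If $\theta_0=0$, then $\rho$ is Lebesgue measure and $\int G\cdot\int H\le1$. If $\pi(X=\infty)>0$, this forces $H=0$, so $\pi=\pi_\infty$. Symmetrically, $\pi(Y=\infty)>0$ gives $\pi=\pi_0$. Otherwise $\pi$ has density $G(x)H(y)$. Then $-G'=G\int H$ and $-H'=H\int G$, so $\pi=\pi_\lambda$. ∎

Let $\lambda(M)$ minimize the distance from $\pi_M$ to the compact family $(\pi_\lambda)$, in a metric for weak convergence. When $\theta\to0$, compactness and Lemma B.2 show that this distance is $o_P(1)$, uniformly over admissible $M$. In particular, uniformly on compact subsets of $(0,\infty)$,
$$G_M(x)=e^{-x/\lambda(M)}+o_P(1),\qquad H_M(y)=e^{-\lambda(M)y}+o_P(1).\tag{3}$$

The next lemma controls events that are too rare for (3) to detect.

**Lemma B.3.** *Consider a market with at most $2n$ users and i.i.d. losses of law $\rho_n/n$. Fix a provider $p$, numbers $0<K<\sqrt n$ and $t,\eta>0$, and a measurable $\gamma:[0,K]\to[0,1]$. Let $E$ be the event that, for every $x\le K$, at least $n(\gamma(x)+\eta)$ users have $x_u>x$. Then*
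$$\mathbb P(E,\ \bar y_p>t)\le\exp\Big(-\int_{[0,K]\times[0,t]}\gamma(x)\,d\rho_n\Big)+\frac{2F(K,\infty)}{\eta n}.$$

*Proof.* Let $Q=\rho_n/n$ and $R=[0,K]\times[0,t]$. Generate $(X_{up},Y_{up})$ as the leftmost point of a Poisson process $\Xi_u$ with intensity $Q(dx,dy)/Q(X>x)$. This point has law $Q$. Form a market $\mathcal G'$ by using instead the leftmost point $(X'_{up},Y'_{up})$ of $\Xi_u$ outside $R$. Then $\mathcal G'$ is independent of the points inside $R$. Put $z_u=\min\{x_u(\mathcal G'),X'_{up}\}$.

Suppose that $\bar y_p>t$. No user whose pair with $p$ lies in $R$ proposes to $p$, so GS runs identically in the two markets. Consequently, no $\Xi_u$ has a point in $R\cap\{x<z_u\}$. Given $\mathcal G'$, the latter event has probability at most $e^{-\Sigma}$, where $\Sigma=\sum_uQ(R\cap\{x<z_u\})$.

Suppose also that $E$ holds and that at most $\eta n$ users have $X_{up}\le K$. Then, for every $x\le K$, at least $n\gamma(x)$ users have $z_u>x$. Hence $\Sigma\ge\int_R\gamma\,d\rho_n$. By Markov's inequality, the assumption on $p$ fails with probability at most $2F(K,\infty)/(\eta n)$. ∎

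## C PROOFS FOR VANISHING COMPENSATION

Throughout this section, $\theta\to0$ and $\theta\ln n\to c\in[0,\infty]$. We show that
$$\lambda(M^U)\to\lambda_c=\min\{1,\sqrt c\}\quad\text{in probability.}\tag{4}$$

**Lemma C.1.** *If $c<\infty$, then $\lambda(M^U)\le\sqrt c+o_P(1)$.*

*Proof.* Run GS continuously. Each user has a level $\ell_u$, initially $0$. Among the users who are not held by a provider and have level below $\sqrt n$, the one with lowest index raises her level. She proposes to $p$ on reaching $X_{up}$. Let $\Pi=\prod_u(1-F(\ell_u,\infty)/n)$, and fix $\varepsilon>0$.

In $\mathcal G-p$ some user ends unmatched, so $\Pi$ decreases continuously to $0$. Stop when $\Pi=n^{-1-\varepsilon}$. Given $\mathcal G-p$, the probability that $X_{up}>\ell_u$ for all $u$ at this moment is $n^{-1-\varepsilon}$. The runs on $\mathcal G$ and $\mathcal G-p$ agree until the first proposal to $p$. So w.h.p. every provider in $\mathcal G$ receives a proposal while $\Pi\ge n^{-1-\varepsilon}$. The run ends when the last provider receives one. Therefore w.h.p.
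$$\frac1n\sum_uF(x_u,\infty)\le(1+\varepsilon)\ln n .$$

If $c>0$, then (F2) gives $\frac1n\sum_u\min\{x_u,K\}^2\le2(1+\varepsilon)\theta\ln n$ for each fixed $K$. An exponential variable of mean $\lambda$ has second moment $2\lambda^2$, so (3) gives the claim. If $c=0$, then (F4) gives $F(s,\infty)/\ln n\to\infty$ for each fixed $s>0$. Hence $G_{M^U}(s)=o_P(1)$, and (3) again gives the claim. ∎

For the lower bound, we first show that proposers cannot do too badly when they are slightly in excess. We then pass to the other side of the market.

**Lemma C.2.** *Let $c>0$ and $1\le k\le2/\theta$. In the market $\mathcal G$ with $n$ users and $n-k$ providers, $\lambda(M^U)\le1/\lambda_c+o_P(1)$.*

*Proof.* Note that $1/\theta=O(\ln n)$. Suppose that $\mathbb P(\lambda(M^U)\ge\lambda_0)\ge\delta>0$ along a subsequence, where $\lambda_0>1/\lambda_c$. Fix $\lambda_1\in(1/\lambda_c,\lambda_0)$. Then $\lambda_1>1$ and $\lambda_1^2c>1$. Choose $K\ge1$ and $\eta>0$ so that $\gamma(x)=e^{-x/\lambda_0}-2\eta$ is positive on $[0,K]$ and
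$$\gamma(1)\ge\tfrac14,\qquad\int_0^Kx\gamma(x)\,dx\ge\lambda_1^2 .$$
Let $E(\mathcal G)$ be the event in Lemma B.3. By (3), it holds on $\{\lambda(M^U)\ge\lambda_0\}$, up to an event of probability $o(1)$.

*Step 1: the providers' tail.* Write $H=H_{M^U}$. For $y\ge1$, (F4) gives $F(1,y)\ge\frac14\min\{y,1/\theta\}$. Lemma B.3 therefore yields
$$\mathbb E[\mathbf 1_{E(\mathcal G)}H(y)]\le e^{-\min\{y,1/\theta\}/16}+O(\ln n/n).\tag{5}$$
For fixed $b\ge1$, it follows that
$$\mathbb E\Big[\mathbf 1_{E(\mathcal G)}\int_b^{\theta^{-4}}yH(y)\,dy\Big]\le\int_b^\infty ye^{-y/16}\,dy+o(1).$$
On $\{\lambda(M^U)\ge\lambda_0\}$, (3) bounds the integral over $[0,b]$ by $\lambda_0^{-2}+o_P(1)$. Take $b$ large and apply Markov's inequality. With probability at least $\delta/2$,
$$E(\mathcal G)\text{ holds}\quad\text{and}\quad\int_0^{\theta^{-4}}yH(y)\,dy\le\lambda_1^{-2}.\tag{6}$$

*Step 2: a new user is often stranded.* Add an independent user $u$ to obtain $\mathcal G^+$. Call a user *stranded* if her loss in $M^U(\mathcal G^+)$ exceeds $\theta^{-3}$. Adding $u$ helps the providers. So $u$ is stranded unless some $p$ has $X_{up}\le\theta^{-3}$ and $Y_{up}\le\bar y_p(\mathcal G)$.

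Given $\mathcal G$, these events are independent over $p$, and each has probability at most $\theta^{-7}/n=o(1)$. By (F1), (F2) and (6), their probabilities sum to at most $\lambda_1^{-2}/(\theta(1-\theta))$. Also $E(\mathcal G)$ implies $E(\mathcal G^+)$. Hence
$$\mathbb P\big(E(\mathcal G^+),\ u\text{ stranded}\big)\ge\frac\delta2\exp\Big(-\frac{1+o(1)}{\lambda_1^2\theta}\Big).\tag{7}$$

*Step 3: few users are stranded.* There are $k+1$ unmatched users in $\mathcal G^+$. By (F1), every other stranded user has a partner with loss above $\theta^{-2}$. Apply Lemma B.3 to $\mathcal G^+$ with $t=\theta^{-2}\ge K/\theta$. By (F1) and (F2), the integral in that lemma is at least $\lambda_1^2/\theta$. The users are exchangeable, so
$$\mathbb P\big(E(\mathcal G^+),\ u\text{ stranded}\big)\le e^{-\lambda_1^2/\theta}+O(\ln n/n).\tag{8}$$
The right side of (7) dominates the first term of (8) because $\lambda_1>1$. It dominates the second because $\lambda_1^2c>1$. This is a contradiction. ∎

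**Lemma C.3.** *If $c>0$, then in the balanced market $\lambda(M^U)\ge\lambda_c-o_P(1)$.*

*Proof.* Fix $\beta\in(0,1/2)$ and $0<s<\beta\lambda_c$. Let $\mathcal G_k$ be the market without its last $k$ users. Let $q_k$ be the $\lceil(1-\beta)n\rceil$-th largest of the losses $x_u(\mathcal G_k)$. It is nonincreasing in $k$.

We claim that $q_0>s$ w.h.p. By (3), this gives $\lambda(M^U)\ge s/\ln\frac1{1-\beta}-o_P(1)$. Letting $s\uparrow\beta\lambda_c$ and then $\beta\downarrow0$ proves the lemma. Suppose instead that $\mathbb P(q_0\le s)\ge\delta>0$ along a subsequence.

*Step 1: a market whose scale is insensitive to one user.* Round $q_k$ up to a number $\hat q_k$ of the form $2^{-j}s$ with $j\ge0$. Set $\hat q_k=\infty$ if $q_k>s$. By (F2), the expected number of pairs with $X\le\theta$ is at most $\theta n=o(n)$. So w.h.p. $q_k>\theta$ for all $k\le\lceil1/\theta\rceil$, and then $\hat q_k$ changes only $O(\ln(1/\theta))$ times in this range. By averaging, there is a deterministic $k=k_n<\lceil1/\theta\rceil$ with
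$$\mathbb P(\hat q_k\ne\hat q_{k+1})\to0.\tag{9}$$
Let $u$ be the user in $\mathcal G_k$ but not in $\mathcal G_{k+1}$. Put $P_n=\mathbb P(q_k\le s)\ge\delta$.

*Step 2: a box that often contains the match of $u$.* Fix a large $C$. For $q>0$, let $t(q)=\sup\{t:F(q,t)\le C\}$ and $R(q)=[0,q]\times[0,t(q)]$. Thus $\rho_n(R(q))\le C$.

Suppose that the market is regular and $q_k\le s$. Let $M=M^U(\mathcal G_k)$ and $q=\hat q_k$. At least $\beta n-k$ users have loss at most $q$, and $G_M(q/2)\ge1/2$. If $t(q)<\infty$, then (F3) gives $F(q/2,t(q))\ge C/4$, so (1) implies $H_M(t(q))\le8/C+o(1)$. In either case, a fraction at least $\beta-8/C-o(1)$ of the pairs of $M$ lies in $R(q)$. By exchangeability,
$$\mathbb P\big(q_k\le s,\ \text{the pair of }u\text{ lies in }R(\hat q_k)\big)\ge(\beta-8/C)P_n-o(1).\tag{10}$$

*Step 3: an upper bound on the same probability.* Let $H^*(y)$ be the fraction of providers with $y_p(\mathcal G_{k+1})>y$. Lemma C.2, with the sides exchanged, and (3) give $H^*(y)\le e^{-\lambda_cy}+o_P(1)$ for each $y>0$.

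By (9), we may replace $\hat q_k$ with $\hat q_{k+1}$ in the event in (10), at a cost of $o(1)$. By Lemma A.1(b), the event then requires $q_{k+1}\le s$ and a provider $p$ with
$$(X_{up},Y_{up})\in R(\hat q_{k+1})\quad\text{and}\quad Y_{up}<y_p(\mathcal G_{k+1}).$$
The losses at $u$ are independent of $\mathcal G_{k+1}$. Given a market $\mathcal G_{k+1}$ with $q_{k+1}\le s$, and for any fixed $K$, the probability of such a provider is at most
$$\int_{R(\hat q_{k+1})}H^*(y)\,d\rho_n\le\frac s{1-2\theta}\int_0^KH^*(y)\,dy+CH^*(K)\le\frac s{\lambda_c}+Ce^{-\lambda_cK}+o_P(1).$$
Since $\mathbb P(q_{k+1}\le s)=P_n+o(1)$, comparison with (10) gives
$$\beta-8/C\le s/\lambda_c+Ce^{-\lambda_cK}.$$
This fails when $C$ and then $K$ are large, because $s<\beta\lambda_c$. ∎

**Proof of (4).** For $c\le1$, combine Lemmas C.1 and C.3. For $c>1$, Lemma C.3 gives $\lambda(M^U)\ge1-o_P(1)$ and, by symmetry, $\lambda(M^P)\le1+o_P(1)$. Since $G_{M^U}\le G_{M^P}$, both converge to $1$. ∎

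## D PROOFS FOR FIXED COMPENSATION

**Lemma D.1.** *If $\theta\to\theta_0>0$, then the fraction of anchored users tends to $1$ in probability.*

*Proof.* Take any sequence of regular markets along which $\pi_{M^U}$ and $\pi_{M^P}$ converge. Denote the limiting survival functions by $(G_1,H_1)$ and $(G_2,H_2)$. Then $G_1\le G_2$ and $H_1\ge H_2$. By (F1), neither limit has mass at points with exactly one infinite coordinate. So (2) gives $1-G_i(s)=\int_{x\le s}G_i(x)H_i(y)\,d\rho$, and similarly for $H_i$. Solving, $G_i=e^{-\Lambda_i}$ and $H_i=e^{-\Gamma_i}$, where
$$\Lambda_i(s)=\int_{x\le s}H_i(y)\,d\rho,\qquad\Gamma_i(t)=\int_{y\le t}G_i(x)\,d\rho.\tag{11}$$
By (F1), we also have
$$\Gamma_i(\theta_0s)\le\Lambda_i(s),\qquad\Lambda_i(\theta_0t)\le\Gamma_i(t).\tag{12}$$
If $\Lambda_i$ were bounded, then $H_i$ would be bounded away from zero by (12), contradicting (11). So $\Lambda_i\to\infty$, and likewise $\Gamma_i\to\infty$.

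The functions $\phi=\Lambda_1-\Lambda_2$ and $\chi=\Gamma_2-\Gamma_1$ are nonnegative and nondecreasing, and
$$\chi(t)=\int_{y\le t}(1-e^{-\phi(x)})G_2(x)\,d\rho,\qquad\Lambda_2(s)=\int_{x\le s}e^{-\chi(y)}H_1(y)\,d\rho .$$
Suppose that $\phi\not\equiv0$. The measure $\rho$ is supported where $x\ge\theta_0y$ and $y\ge\theta_0x$. Since $\Gamma_2\to\infty$, the first identity gives $\chi\to\infty$. The second then gives $\Lambda_2=o(\Lambda_1)$. By (12),
$$\Lambda_1(\theta_0^2s)\le\Gamma_1(\theta_0s)\le\Gamma_2(\theta_0s)\le\Lambda_2(s)=o(\Lambda_1(s)).$$
Thus $\Lambda_1$ grows faster than every power. But (11) gives $\Lambda_1(s)\le s^2/(2\theta_0(1-\theta_0))$. Hence $G_1=G_2$.

This holds for every subsequential limit. So, in regular markets, the empirical laws of $\bar x_u$ are tight as $n\to\infty$. Moreover, for each $K$,
$$\frac1n\sum_u\big(\min\{\bar x_u,K\}-\min\{x_u,K\}\big)\to0 .$$
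An unanchored user either has $\bar x_u>K$, or contributes more than $\eta$ to this sum, or has two distinct pairs whose losses are at most $K$ and within $\eta$ of each other. By (F2), the third case has probability $O(K^3\eta)$. Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. ∎

## E PROOFS OF MAIN RESULTS

**Proof of Proposition 1.** At time $t$, all empirical means are within their confidence radii of the true values, except with probability at most $4n^2t^{1-\alpha}$. The two members of a pair have the same radius. On this event, $V(\cdot,\cdot\,;\nu_t)$ therefore exceeds $V(\cdot,\cdot\,;\mu)$ by an amount between zero and twice the radius.

Suppose that a pair blocks $M_t$ under $\mu$. It does not block under $\nu_t$, so one of its members has a current match with radius at least $\Delta/2$. That match has at most $8\sigma^2\alpha\ln T/\Delta^2$ samples, and it now gains one. Summing over pairs and adding the failure probabilities, the expected number of times at which $M_t$ is unstable is at most $B_T$. An anchored agent has zero regret at all other times, and payoffs lie in $[0,1]$. This proves the first claim.

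Some stable matching is chosen at least $(T-B_T)/S$ times in expectation. If both members of one of its pairs have their best stable partners, the pair belongs to both $M^U$ and $M^P$, and so is fixed. Hence at least $n-A$ agents lose at least $\Delta$ whenever this matching is chosen. Their regret is nonnegative under every other stable matching and at least $-1$ under an unstable one. ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $\theta$ converges and that $\theta\ln n\to c\in[0,\infty]$. Lemma D.1 covers a positive limit, so let $\theta\to0$.

Fix $e=(u,p)$ and $K>0$. By exchangeability, the probability that a given agent is anchored is $n\,\mathbb P(e\text{ is fixed})$. By Lemma A.1(a),
$$n\,\mathbb P(e\text{ is fixed},\ X_e\le K,\ Y_e\le K)=\mathbb E\,F\big(\min\{x_u(\mathcal G-e),K\},\ \min\{y_p(\mathcal G-e),K\}\big).$$
Here $F(s,t)\to st$ uniformly on $[0,K]^2$. W.h.p. $X_e>K$, and then deleting $e$ does not change $\min\{x_u,K\}$, because the two runs of GS agree until $u$ reaches $e$. The same holds for $p$. Users and providers can be permuted separately, so the expectation equals
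$$\mathbb E\Big[\Big(\frac1n\sum_u\min\{x_u,K\}\Big)\Big(\frac1n\sum_p\min\{y_p,K\}\Big)\Big]+o(1).$$
By (3), (4) and symmetry, this tends to $\lambda_c^2(1-e^{-K/\lambda_c})^2$, read as $0$ if $c=0$.

Every remaining fixed pair has $x_u>K$ or $y_p>K$. Their expected number is at most $(2e^{-K/\lambda_c}+o(1))n$. Letting $K\to\infty$ gives the limit $\lambda_c^2=\min\{1,c\}$. ∎

**Proof of Theorem 3.** The limit law follows from Lemma B.2 and (4). Since $L_U/\sqrt n=\int G_M$ and $L_P/\sqrt n=\int H_M$, it remains to bound the tails of these integrals.

*Far tail.* Let $s\le\sqrt n$, $f=\theta s^2/4$ and $m=\lceil nf^{-3/4}\rceil$. By (F4), $F(s,\theta s)\ge f$. Suppose that $m$ users have loss above $s$ in a stable matching. Their partners have loss above $\theta s$. So no pair between these two sets has its losses in $[0,s]\times[0,\theta s]$. For large $f$, the probability that two such sets exist is at most
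$$(en/m)^{2m}e^{-m^2f/n}\le e^{-f^{1/4}/2}.$$
Apply this at $s=s_0,2s_0,4s_0,\dots$, and note that $G_M$ vanishes beyond $\sqrt n$. With probability tending to one as $\theta s_0^2\to\infty$, every stable matching satisfies
$$\int_{s_0}^\infty G_M=O(\theta^{-3/4}s_0^{-1/2}).\tag{13}$$
The same holds for $H_M$. When $\theta\to0$, the choice $s_0=\theta^{-2}$ makes this $o(1)$.

*Middle range.* Apply Lemma B.3 with $K=1$ and $\gamma\equiv\eta=e^{-1/\lambda_c}/3$. Its event $E$ holds w.h.p. by (3) and (4). As in (5), for $y\ge1$,
$$\mathbb E[\mathbf 1_EH_{M^U}(y)]\le e^{-\eta\min\{y,1/\theta\}/4}+O(\ln n/n).$$
The integral of this bound over $[b,\theta^{-2}]$ vanishes as $n\to\infty$ and then $b\to\infty$. By symmetry, the same holds for $G_{M^P}$. Every stable $M$ has $G_M\le G_{M^P}$ and $H_M\le H_{M^U}$, so the means converge as claimed. If $c\ge1$, both extreme matchings have $\lambda\to1$, and every stable matching lies between them.

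*Balanced transfer.* If $\theta=1/2$, then $X=Y$ and the marginal of $\rho$ has density $4x$. Equation (11) becomes $G'=-4xG^2$, so $G(x)=1/(1+2x^2)$. By (13) with $s_0$ a large constant, each side's shortfall divided by $\sqrt n$ converges to $\int_0^\infty G=\pi/(2\sqrt2)$. ∎
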